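# The Critical Trainable Proportion for Exact Fitting by Two-Layer Networks in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-layer network of width $m$ with a proportion $P$ of trainable hidden neurons lies between a random feature model and a fully trainable network. This paper locates the proportion at which such a network, with unrestricted weights, begins to fit every target exactly. For a target space of dimension $N\ge m$ and input dimension $d\to\infty$, the transition occurs at
$$m(1+Pd)=(1+o(1))N.$$
We prove this in three settings. The first is interpolation on $N$ random spherical inputs with ReLU, GELU, tanh and similar activations, when $N/d\to\infty$ and $\log N=o(d^{1/6})$. The second is interpolation on almost every set of $N$ inputs with any analytic non-polynomial activation, when $d^2\ll N\le d^{O(1)}$. The third is approximation of polynomials of fixed degree $\ell\ge3$ with the activation $t^\ell$. There the worst-case error is bounded away from zero below the threshold and vanishes above it. At $P=1$, these results lower the known interpolation widths $4N/d$ and $2N/d$ to the optimal $(1+o(1))N/d$ in the stated regimes. They also show that, in fixed degree $\ell\ge3$, the maximal real Waring rank is asymptotic to the generic rank.

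## 1 Introduction

The size of an approximation space is commonly measured by its number of free parameters. For a linear model this count is exact: $m$ independent features represent a space of dimension $m$. For a neural network it is only an upper bound. Hidden parameters enter nonlinearly, and the set they generate can miss an open set of targets even when it has full dimension.

Partially trainable networks contain parameters of both kinds. He, Lao, Lu and Zhang [1] studied $P$-trainable networks, in which a proportion $P$ of the hidden neurons is trained and the others keep their random initial values. They proved an upper bound on the approximation error that falls steeply but smoothly at small $P$, and they observed similar behavior in training. An upper bound cannot show that any particular proportion is needed. This leaves the question:

> *Does the best attainable error itself have a critical trainable proportion, and where does it lie?*

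We answer this question for two-layer networks and finite-dimensional target spaces in high input dimension. If the target space has dimension $N$, the critical proportion is
$$P_c=\frac{N-m}{md}.\tag{1.1}$$
Thus one trainable neuron is asymptotically worth exactly $d$ random features. For example, a random feature model of width $N/2$ spans at most half of the required dimensions. Making slightly more than $1/d$ of its neurons trainable allows it to fit everything, and slightly less does not.

A parameter count shows that (1.1) is necessary. The difficulty is sufficiency, because almost no parameter may be wasted. Earlier constructions arrange neurons in pairs or quadruples whose leading terms cancel, and so lose at least half of the parameters.

### 1.1 Main Results

**(i) A Sharp Transition for Standard Activations.**

- *Exact threshold.* Theorem 3.2 establishes the threshold for fitting arbitrary real values on $n$ random spherical inputs, when $n/d\to\infty$ and $\log n=o(d^{1/6})$. It covers ReLU, GELU and tanh, the three activations tested in [1].
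- *Geometric mechanism.* Proposition 3.3 shows that, after a small fraction of the inputs is deleted, those in a prescribed half-space split into faces of the convex hull with nearly $d$ vertices on average. A single neuron controls all values on a face.

**(ii) The Same Transition for Power and Analytic Activations.**

- *Population error.* For the activation $t^\ell$ with fixed $\ell\ge3$ and polynomial targets of degree at most $\ell$, Theorem 4.2 proves the threshold for the worst-case $L_2$ error. Corollary 4.3 deduces the asymptotic value of the maximal real Waring rank.
- *Generic inputs.* Theorem 4.4 proves the interpolation threshold for every analytic non-polynomial activation and almost every input set, when $d^2\ll n\le d^{O(1)}$.

All results concern the existence of parameters. They neither bound the weights nor analyze a training algorithm.

### 1.2 Related Work

**Partially Trainable Networks.** The bounds in [1] treat the trainable neurons as samples from a better distribution, so $P$ changes a prefactor. Other work proves expressivity when only biases [2], normalization layers [3] or an affine latent code [4] are trained. We use the neuron-wise model of [1] and obtain matching necessary and sufficient conditions, including the leading constant.

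**Interpolation by Two-Layer Networks.** Baum [5] used thin slabs through $d$ points to realize binary labels. For real labels, Bubeck, Eldan, Lee and Mikulincer [6] showed that $4\lceil n/d\rceil$ ReLU neurons suffice on inputs in general position. Madden and Thrampoulidis [7] showed that about $2n/d$ smooth neurons suffice on generic inputs, which is optimal up to a factor of about two. Montanari and Zhong [8] located the threshold in the lazy regime up to logarithmic factors. The order-$d$ advantage of tangent features over random features appears in [9]. To my knowledge, the constant one has not been obtained before, even at $P=1$. The results of [6, 7] hold in every dimension, whereas ours are asymptotic.

**Polynomial Networks and Waring Rank.** The Alexander–Hirschowitz theorem [10] determines the rank of a generic complex form. Blekherman and Teitler [11] proved that every real form has rank at most twice this value. The same factor appears in the theory of polynomial networks [12]. We replace it by $1+o(1)$ for fixed degree $\ell\ge3$ and many variables.

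**Techniques.** The proof of Proposition 3.3 combines a second moment estimate with concentration, a device due to Frieze [13]. Lemma C.2 adapts the stationarity argument of Blomenhofer and Casarotti [14]. The new ingredients are the face packing and the use of large cancelling clusters that lose almost no parameters.

**Organization.** Section 2 defines the model and the common strategy. Section 3 treats spherical inputs, and Section 4 treats power and analytic activations. Section 5 concludes. All proofs are in the appendices.

## 2 Preliminaries and Problem Setting

**Notation.** Write $[n]=\{1,\dots,n\}$ and $\tilde x=(x,1)$. For $S\subset[n]$, let $\mathbb R^S$ be the space of vectors in $\mathbb R^n$ supported on $S$. Let $\mathcal P_\ell$ be the space of polynomials of degree at most $\ell$ on $\mathbb R^d$. Let $\mathcal S_\ell(D)$ be the space of real homogeneous forms of degree $\ell$ in $D$ variables. Limits are taken as $d\to\infty$, and $n,m,P$ may depend on $d$.

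### 2.1 Model Space: Two-Layer $P$-Trainable Networks

Let $m_{\rm free}=Pm$ and $m_{\rm fix}=(1-P)m$ be integers. The class $\mathcal F_P$ consists of the functions
$$x\mapsto\sum_{j=1}^{m_{\rm free}}\beta_j\,\sigma(\theta_j\cdot\tilde x)+\sum_{j=1}^{m_{\rm fix}}\bar\beta_j\,\sigma(\bar\theta_j\cdot\tilde x),$$
where $\beta_j,\bar\beta_j\in\mathbb R$ and $\theta_j\in\mathbb R^{d+1}$ are free. The fixed parameters $\bar\theta_j$ are drawn independently of each other and of the inputs, with weight $\mathcal N(0,I_d)$ and independent bias $\mathcal N(0,\tau^2)$. The scale $\tau>0$ is a constant. For ReLU, this is the scaled spherical initialization of [1] up to normalization.

Define the *effective width*
$$m_{\rm eff}=m(1+Pd)=m_{\rm fix}+(d+1)m_{\rm free}.$$

### 2.2 Approximation Task: Two Target Spaces

In both views of [1] considered here, the targets form a Euclidean space $\mathbb H$ of dimension $N$.

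**Finite-dimensional View.** Given inputs $x_1,\dots,x_n$, identify a function with its vector of values. Then $\mathbb H=\mathbb R^n$ and $N=n$. The identity $\mathcal F_P=\mathbb H$ means that zero training error is attained for every target.

**Population View.** Let $\sigma(t)=t^\ell$, and let $\mu$ be a probability measure on $\mathbb R^d$ with a density and finite moments of order $2\ell$. Then $\mathbb H=\mathcal P_\ell$ and $N=\binom{d+\ell}{\ell}$. The worst-case error is
$$\mathcal E(P)=\sup_{f\in\mathcal P_\ell,\ \|f\|_{L_2(d\mu)}\le1}\ \inf_{g\in\mathcal F_P}\|f-g\|^2_{L_2(d\mu)}.$$

### 2.3 Approximation Strategy: Reachable Subspaces

Let $V\subset\mathbb H$ be the span of the fixed neurons. We show that the trainable group can imitate a linear space large enough to complete $V$.

**Definition 2.1 (Reachable Subspace).** A subspace $U\subset\mathbb H$ is *$k$-reachable* if the following holds on some closed ball of $U$ centered at zero. For every $\delta>0$, there are $k$-neuron networks $g_u$, with parameters continuous in $u$, such that $\|g_u-u\|\le\delta$ throughout the ball.

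Rescaling the output coefficients gives the same property on every ball. The sum of a $k$-reachable space and a $k'$-reachable space is $(k+k')$-reachable.

**Lemma 2.2 (Exact Fitting).** *If $U$ is $m_{\rm free}$-reachable and $U+V=\mathbb H$, then $\mathcal F_P=\mathbb H$.*

The task is therefore to reach a space of dimension $(1-o(1))kd$ with $k$ neurons.

## 3 Phase Transition on Spherical Inputs

**Assumption 3.1 (Activation).** The activation $\sigma$ is ReLU or is real analytic on $\mathbb R$. It has a horizontal asymptote at $-\infty$ and a different affine asymptote at $+\infty$.

Examples include GELU, SiLU, softplus, tanh and the logistic function. We work in the regime
$$d\to\infty,\qquad n/d\to\infty,\qquad\log n=o(d^{1/6}).\tag{3.1}$$

**Theorem 3.2 (Threshold on Spherical Inputs).** *Under Assumption 3.1 and (3.1), let $x_1,\dots,x_n$ be independent and uniform on $\mathbb S^{d-1}$. Let $m\le n$ and fix $\varepsilon\in(0,1)$.*

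1. *If $m_{\rm eff}\ge(1+\varepsilon)n$, then $\mathcal F_P=\mathbb R^n$ with probability tending to one.*
2. *If $m_{\rm eff}\le(1-\varepsilon)n$ and $d$ is large, then $\mathcal F_P$ has Lebesgue measure zero in $\mathbb R^n$, for all inputs and all fixed parameters.*

In item 1, one draw of the inputs and fixed neurons serves all targets. For ReLU, each activation pattern confines the outputs to a subspace of dimension at most $m_{\rm eff}$. In item 2, even the infimum of the ReLU training error is therefore positive for almost every target.

The proof rests on a property of random polytopes. Call a subset $S$ of a finite point set a *face* if $|S|\le d$ and some affine function vanishes on $S$ and is negative at all the other points. The empty set counts as a face.

**Proposition 3.3 (Face Packing).** *Fix $\gamma\in(0,1)$ and $\eta\in(0,1/4)$. Let $t$ satisfy $\mathbb P(\mathcal N(0,1)>t)=\gamma$, and set*
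$$H_\gamma=\{x:e_1\cdot x>t/\sqrt d\},\qquad K=\Big\lceil\frac{\gamma n}{(1-2\eta)d}\Big\rceil.$$
*For independent uniform spherical inputs in the regime (3.1), the following holds with probability tending to one. After at most $6\eta n$ inputs are deleted, the remaining inputs in $H_\gamma$ can be partitioned into $K$ faces of the whole remaining set.*

Each face is assigned one trainable neuron, and the fixed neurons handle the inputs outside $H_\gamma$. A face neuron produces values near a common level that need not be zero. The half-space is used because its indicator, and hence this level, can be subtracted with two further neurons.

## 4 Phase Transitions for Power and Analytic Activations

### 4.1 Population Error for Power Activations

For power activations, an algebraic identity replaces the face packing.

**Proposition 4.1 (Reachable Spaces of Forms).** *Let $\ell\ge3$, $p=\ell-1$, $q\ge3$ and $D>pq$ be integers. For $0\le M\le\dim\mathcal S_\ell(D)$, some subspace of $\mathcal S_\ell(D)$ of dimension at least $M$ is reachable with at most*
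$$\Big(\frac q{q-2}\Big)^{p}\frac M{D-pq}+2q^{2p}D\tag{4.1}$$
*neurons of the form $\xi\mapsto\beta(\theta\cdot\xi)^\ell$.*

**Theorem 4.2 (Threshold for the Population Error).** *Fix $\ell\ge3$, let $\sigma(t)=t^\ell$, and let $m\le N=\binom{d+\ell}\ell$.*

1. *There is a constant $C_\ell$ such that, if $d\ge C_\ell$ and $m_{\rm eff}\ge(1+C_\ell d^{-1/5})N$, then almost surely $\mathcal F_P=\mathcal P_\ell$ and $\mathcal E(P)=0$.*
2. *If $m_{\rm eff}\le(1-\varepsilon)N$ with $\varepsilon\in(0,1)$, then $\mathcal E(P)\ge c_{\ell,\varepsilon}>0$ for all fixed parameters. The constant does not depend on $d$, $m$, $P$ or $\mu$.*

The condition $\ell\ge3$ is needed. A nondegenerate quadratic form in $d+1$ variables requires $d+1$ squares, which corresponds to $m_{\rm eff}\sim2N$.

The *real Waring rank* of a form is the least number of terms $\beta(\theta\cdot\xi)^\ell$, with real $\beta$ and $\theta$, that sum to it.

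**Corollary 4.3 (Maximal Waring Rank).** *For fixed $\ell\ge3$ and $D\to\infty$, the maximal real Waring rank in $\mathcal S_\ell(D)$ is*
$$\big(1+O_\ell(D^{-1/5})\big)\frac1D\binom{D+\ell-1}{\ell}.$$

By [10], this is asymptotic to the generic complex rank.

### 4.2 Analytic Activations on Generic Inputs

A smooth neuron with small weights imitates a power, up to terms of lower degree. This removes the distributional assumption on the inputs.

**Theorem 4.4 (Threshold on Generic Inputs).** *Let $\sigma$ be real analytic on $\mathbb R$ and not a polynomial. Fix $A>2$ and $\varepsilon\in(0,1)$. Suppose that $n/d^2\to\infty$ and $m\le n\le d^A$. For all large $d$, the following hold.*

1. *If $m_{\rm eff}\ge(1+\varepsilon)n$, then for Lebesgue-almost every $(x_1,\dots,x_n)\in(\mathbb R^d)^n$, almost surely $\mathcal F_P=\mathbb R^n$.*
2. *If $m_{\rm eff}\le(1-\varepsilon)n$, then $\mathcal F_P$ has Lebesgue measure zero for all inputs and all fixed parameters.*

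### 4.3 The Critical Proportion

Since $m_{\rm eff}-N=(P/P_c-1)(N-m)$, the three theorems have a common consequence.

**Corollary 4.5 (Critical Trainable Proportion).** *In the setting of Theorem 3.2, 4.2 or 4.4, suppose that $m\le(1-c)N$ for a fixed $c>0$. For fixed $\varepsilon\in(0,1)$ and large $d$, the first conclusion of the theorem holds when $P\ge(1+\varepsilon)P_c$. The second holds when $P\le(1-\varepsilon)P_c$, with constants that also depend on $c$.*

**Remark 4.6 (Role of Initialization).** The value $P_c$ does not depend on $\tau$, whereas the bound in [1] does. There is no conflict. That bound controls the size of the output coefficients in fixed dimension, and here they are unrestricted.

## 5 Discussion and Conclusions

In the three settings above, a partially trainable two-layer network fits every target as soon as its number of trainable parameters exceeds the dimension of the target space by any fixed fraction. The trainable and fixed groups contribute additively, with asymptotic weights $d$ and $1$.

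The proof of Theorem 3.2 is non-constructive and needs $n/d$ to be very large in terms of $\varepsilon$, so it gives no useful finite-size estimate. The exact error curve below $P_c$ is not determined here. It also remains open whether an efficient training method can reach the threshold, and where the threshold lies for deeper networks.

## Overview of the Appendices

- Appendix A collects cited tools and two general lemmas.
- Appendix B proves the results for spherical inputs.
- Appendix C proves the results for power and analytic activations.

## A Auxiliary Theoretical Preliminaries

We use the following standard facts. See [15] for (F1), (F2) and (F4).

- **(F1)** A standard Gaussian vector $g\in\mathbb R^p$ satisfies $\mathbb P(|\|g\|-\sqrt p|>u)\le2e^{-cu^2}$.
- **(F2)** A $p'\times p$ standard Gaussian matrix with $p'\le p$ has least singular value at least $\sqrt p-\sqrt{p'}-u$, with probability at least $1-2e^{-cu^2}$.
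- **(F3)** If $w$ is uniform on $\mathbb S^{p-1}$ and $\|e\|\le1$, then $\mathbb P(|w\cdot e|>u)\le(1-u^2)^{(p-1)/2}$. This follows by substituting $1-s^2=(1-u^2)(1-v^2)$ in $\int_u^1(1-s^2)^{(p-3)/2}ds$.
- **(F4)** (McDiarmid) If a function $\Gamma$ of $n$ independent variables changes by at most one when one variable changes, then $\mathbb P(|\Gamma-\mathbb E\Gamma|\ge u)\le2e^{-2u^2/n}$.
- **(F5)** [16, Theorem 8.3] For $M\ge p$ polynomials $f_i$ of degree at most $\ell$ on $\mathbb R^p$, the vector $(\mathbf 1\{f_i>0\})_{i\le M}$ takes at most $2(2e\ell M/p)^p$ values.
- **(F6)** [17, Theorem 5.1] If $\sigma$ is continuous and not a polynomial, the value vectors of single neurons on $n$ distinct inputs span $\mathbb R^n$.

**Proof of Lemma 2.2.** Choose linear maps $u:\mathbb H\to U$ and $v:\mathbb H\to V$ with $y=u(y)+v(y)$. Reachability gives a continuous map $F(y)=g_{u(y)}+v(y)\in\mathcal F_P$ with $\|F(y)-y\|\le1/2$ on the unit ball.

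If $\|y_0\|\le1/2$, then $y\mapsto y_0+y-F(y)$ maps the unit ball into itself. Brouwer's theorem gives a fixed point, at which $F(y)=y_0$. Since $\mathcal F_P$ is closed under scaling, it equals $\mathbb H$. ∎

**Lemma A.1 (Analytic Fixed Neurons).** *Suppose that $\sigma$ is real analytic and single neurons span $\mathbb H$. For every subspace $U$ chosen independently of the fixed neurons, almost surely*
$$\dim(U+V)=\min\{N,\dim U+m_{\rm fix}\}.$$

*Proof.* Add the fixed neurons to $U$ one at a time. If the current space is proper, take a nonzero linear functional that annihilates it. Its value on the neuron with parameter $\theta$ is a nonzero analytic function of $\theta$, so it vanishes with probability zero. ∎

**Proof of item 2 of Theorems 3.2 and 4.4.** The network has $m_{\rm eff}+m_{\rm free}\le(1+1/d)m_{\rm eff}$ trainable parameters, which is less than $n$ for large $d$. Its value vector is a locally Lipschitz function of these parameters, so the image is Lebesgue null. ∎

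## B Proofs of Main Results in Section 3

**Outline.** Subsection B.1 proves the face packing. Subsection B.2 shows that the fixed neurons have nearly full rank. Subsection B.3 assembles the network.

### B.1 Proof of Proposition 3.3

**Proof Overview.** We define a planted input law under which the faces exist by construction. Its likelihood ratio has second moment $e^{o(n)}$, so the faces exist under the true law with probability at least $e^{-o(n)}$. Concentration then raises this probability to $1-o(1)$.

Write $x_i=g_i/\|g_i\|$ with independent standard Gaussian vectors $g_i$. Let $\Gamma$ be the least number of deletions after which the required partition exists. Deleting one more point preserves such a partition. Hence changing one input changes $\Gamma$ by at most one.

Define $z>0$, $s$ and $\nu$ by
$$ze^{z^2/2}=K/\eta,\qquad s=\frac{\eta}{9z},\qquad\nu=d^{-1/3}.$$
By (3.1), we have $z\to\infty$ and $z^2\sqrt\nu\to0$.

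**The Planted Law.** Draw $W=(w_1,\dots,w_K)$ independently and uniformly from the unit sphere of $e_1^\perp$, conditioned on
$$|w_j\cdot w_{j'}|\le\nu\quad\text{for all }j\ne j'.\tag{B.1}$$
By (F3), the conditioning event has probability $1-o(1)$.

Given $W$, generate each $g_i$ independently as follows. Draw a standard Gaussian vector. If its first coordinate exceeds $t$, give it a uniform label $j\in[K]$ and replace its coordinate along $w_j$ by $z+s\zeta_i$, where $\zeta_i$ is a new standard Gaussian variable. Let $S_j$ be the set of indices with label $j$. Call the resulting law $\mathbb Q$.

**Faces under the Planted Law.** The following properties hold together with $\mathbb Q$-probability $1-o(1)$:

- $|S_j|\le(1-\eta)d$ and $\sum_{i\in S_j}\zeta_i^2\le4d$ for every $j$;
- $|\|g_i\|/\sqrt d-1|\le\nu$ for every $i$;
- for every $j$, the projections of $(g_i)_{i\in S_j}$ onto $\{e_1,w_j\}^\perp$ form a matrix with least singular value at least $\eta\sqrt d/3$.

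Indeed, $|S_j|$ is binomial with mean at most $(1-2\eta)d$, and $z=o(\nu\sqrt d)$. By Chernoff's bound, (F1) and (F2), each of these $O(n)$ conditions fails with probability $O(e^{-cd^{1/3}})$.

Let $v_j\in\{e_1,w_j\}^\perp$ be the solution of least norm of
$$(w_j+v_j)\cdot g_i=z\|g_i\|/\sqrt d,\qquad i\in S_j.\tag{B.2}$$
These equations read $v_j\cdot g_i=z(\|g_i\|/\sqrt d-1)-s\zeta_i$. On the event above, the right-hand side has norm at most $3s\sqrt d$, because $z\nu\le s$ for large $d$. Therefore $\|v_j\|\le9s/\eta=1/z$.

Given $W$ and the labels, the law of $v_j$ is invariant under rotations of $\{e_1,w_j\}^\perp$. By (F3), with probability $1-o(1)$ every $j$ thus satisfies
$$\|v_j\|\le1/z,\qquad\max_{j'}|v_j\cdot w_{j'}|\le\nu.\tag{B.3}$$
Redefine $v_j=0$ if it does not exist or violates (B.3). It still depends only on $W$, the labels and $(g_i)_{i\in S_j}$.

Let $i\notin S_j$. Condition on $W$, the first coordinates, the labels and $v_j$. Then $(w_j+v_j)\cdot g_i$ is Gaussian with mean at most $2z\nu$ and variance at most $1+z^{-2}$. For large $d$,
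$$\mathbb Q\big((w_j+v_j)\cdot g_i\ge z(1-\nu)\big)\le\mathbb P\big(\mathcal N(0,1)\ge z-1/z\big)\le\frac{2e^{-z^2/2}}{z}=\frac{2\eta}K.$$
Delete each $i$ for which this event occurs for some $j$ with $i\notin S_j$. By Markov's inequality, at most $4\eta n$ inputs are deleted with probability at least $1/2$.

Also delete the inputs with $|e_1\cdot g_i-t|\le|t|\nu$. There are $o(n)$ of them with probability $1-o(1)$. A remaining input then has a label exactly when it lies in $H_\gamma$. By (B.2), the affine function
$$h_j(x)=(w_j+v_j)\cdot x-z/\sqrt d$$
vanishes on $S_j$, and it is negative at all other remaining inputs. Hence, for large $d$,
$$\mathbb Q(\Gamma\le5\eta n)\ge1/3.\tag{B.4}$$

**Second Moment of the Likelihood Ratio.** Let $\chi$ be the density of $\mathcal N(z,s^2)$ relative to $\mathcal N(0,1)$. Given $W$, the likelihood ratio of one input is
$$\mathbf 1\{e_1\cdot g\le t\}+\mathbf 1\{e_1\cdot g>t\}\frac1K\sum_j\chi(w_j\cdot g).$$
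Let $L=d\mathbb Q/d\mathbb P$ be the likelihood ratio of all $n$ inputs, and let $W'$ be an independent copy of $W$. Then
$$\mathbb E_{\mathbb P}L^2=\mathbb E_{W,W'}\Big(1-\gamma+\frac\gamma{K^2}\sum_{j,j'}\kappa(w_j\cdot w'_{j'})\Big)^n,\tag{B.5}$$
where $\kappa(r)=\mathbb E\chi(Y)\chi(Y')$ for standard Gaussian variables with correlation $r$.

Put $a=1-s^2$. Let $M_r(\cdot,y)$ be the Mehler kernel, that is, the density of $\mathcal N(ry,1-r^2)$ relative to $\mathcal N(0,1)$. Then $\chi=M_{\sqrt a}(\cdot,z/\sqrt a)$. Composing Mehler kernels multiplies their parameters, so
$$\kappa(r)=M_{ar}\Big(\frac z{\sqrt a},\frac z{\sqrt a}\Big)=\frac1{\sqrt{1-a^2r^2}}\exp\Big(\frac{z^2r}{1+ar}\Big).\tag{B.6}$$
In particular, $\kappa(1)\le2s^{-1}e^{z^2/2}=C_0K$ with $C_0=18/\eta^2$. Since
$$\frac1{1+a}-\frac r{1+ar}=\frac{1-r}{(1+a)(1+ar)}\ge\frac{1-r}4,$$
we obtain
$$\kappa(r)\le C_0Ke^{-z^2(1-r)/4},\qquad-1\le r\le1.\tag{B.7}$$

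Fix a unit vector $w$, and order the numbers $|w\cdot w'_{j'}|$ as $r_1\ge r_2\ge\cdots$. By (B.1), the Gram matrix of any $p$ of the $w'_{j'}$ has norm at most $1+p\nu$. Hence $r_p^2\le1/p+\nu$. We split $\sum_{j'}\kappa(w\cdot w'_{j'})$ according to the position $p$.

- For $p>z^5$, we have $z^2r_p=o(1)$ uniformly. By (B.6), each term is at most $1+o(1)$.
- For $2\le p\le z^5$, we have $r_p\le3/4$. By (B.7), these terms sum to at most $C_0Kz^5e^{-z^2/16}=o(K)$.
- The term $p=1$ is at most $C_0Ke^{-z/4}=o(K)$ if $r_1\le1-1/z$, and at most $C_0K$ otherwise.

Thus, uniformly in $w$ and $W'$,
$$\frac1K\sum_{j'}\kappa(w\cdot w'_{j'})\le1+o(1)+C_0\mathbf 1\{r_1>1-1/z\}.$$

Let $B$ count the indices $j$ with $\max_{j'}|w_j\cdot w'_{j'}|>1-1/z$. Since $\gamma n/K\le d$, the integrand in (B.5) is at most $e^{o(n)}e^{C_0dB}$.

Dropping the conditioning on $W$ costs a factor of at most two. Given $W'$, the count $B$ is then binomial, and by (F3) its success probability is at most $K(2/z)^{(d-2)/2}$. Therefore
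$$\mathbb E_{\mathbb P}L^2\le2e^{o(n)}\Big(1+K(2/z)^{(d-2)/2}e^{C_0d}\Big)^K=e^{o(n)},$$
because $C_0$ is fixed, $z\to\infty$ and $\log K=o(d)$.

**Return to the True Law.** By (B.4) and the Cauchy–Schwarz inequality,
$$\mathbb P(\Gamma\le5\eta n)\ge\frac1{9\,\mathbb E_{\mathbb P}L^2}=e^{-o(n)}.$$
By (F4), this forces $\mathbb E\Gamma\le5\eta n+o(n)$. A second application of (F4) gives $\mathbb P(\Gamma\le6\eta n)\to1$. ∎

### B.2 Rank of the Fixed Neurons

With probability $1-o(1)$, the inputs satisfy the following condition:
$$|x_i\cdot x_{i'}|\le d^{-1/3}\text{ for }i\ne i',\text{ and any }d+1\text{ of the }\tilde x_i\text{ are linearly independent.}\tag{B.8}$$

**Lemma B.1 (Nearly Full Rank).** *In the setting of Theorem 3.2, fix $\eta>0$, inputs satisfying (B.8), and a set $J\subset[n]$. With probability $1-o(1)$, uniformly over these inputs and sets, the restriction of $V$ to $J$ has dimension at least $\min\{|J|,m_{\rm fix}\}-\eta n$.*

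*Proof.* For analytic $\sigma$, this follows from Lemma A.1 and (F6). Let $\sigma$ be ReLU, and let $\theta=(\omega,b)$ follow the initialization law. We first show that
$$\mathbb P\Big(\sum_iv_i\,\sigma(\theta\cdot\tilde x_i)=0\Big)=o(1)\tag{B.9}$$
uniformly over vectors $v$ whose support $T$ has at least $\eta n$ elements.

Let $A(\theta)=\{i\in T:\theta\cdot\tilde x_i>0\}$. Call a set $A\subset T$ *null* if $\sum_{i\in A}v_i\tilde x_i=0$. The sum in (B.9) equals $\theta\cdot\sum_{i\in A(\theta)}v_i\tilde x_i$. There are finitely many sets $A$, so almost surely the sum vanishes only if $A(\theta)$ is null.

For fixed $\omega$, the set $A(\theta)$ increases with $b$ and changes at the breakpoints $-\omega\cdot x_i$, $i\in T$. By (B.8), two distinct nested null sets differ in more than $d$ indices. Hence at most $2n/d$ of the intervals cut out by the breakpoints correspond to null sets.

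Put $\delta=\sqrt d/n$. The probability that $b$ lies within $\delta$ of an endpoint of such an interval is $O(\delta n/d)=o(1)$. If $b$ lies in such an interval and is farther from its endpoints, then the number $X$ of breakpoints within $\delta$ of $b$ is zero.

Condition on $b$ in a fixed bounded range. Then $\mathbb EX\ge c\eta n\delta\to\infty$. By (B.8), each pair $(\omega\cdot x_i,\omega\cdot x_{i'})$ has a density equal to $1+o(1)$ times the product of its marginal densities on bounded sets. Thus
$$\operatorname{Var}X\le\mathbb EX+o\big((\mathbb EX)^2\big),$$
and Chebyshev's inequality gives $\mathbb P(X=0\mid b)=o(1)$. The bounded range is arbitrary, so (B.9) follows.

Now add the fixed neurons one at a time. While their span on $J$ has codimension at least $\eta n$, its orthogonal complement contains a vector with at least $\eta n$ nonzero entries. By (B.9), the next neuron then fails to increase the rank with probability $o(1)$. The expected number of such failures is $o(n)$, and Markov's inequality completes the proof. ∎

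### B.3 Proof of Theorem 3.2, Item 1

It suffices to argue along subsequences on which $m_{\rm fix}/n\to\psi\in[0,1]$. Fix a small $\eta>0$, and choose $\gamma\in(0,1)$ with $|\gamma-(1-\psi)|\le\eta$. We work on the events of (B.8), Proposition 3.3 and Lemma B.1.

**Division of the Inputs.** Let $J$ index the inputs outside $H_\gamma$. With probability $1-o(1)$,
$$|J|=(1-\gamma)n+o(n)\le m_{\rm fix}+2\eta n.$$
By Lemma B.1, the restriction map from $V$ is onto after at most $3\eta n$ indices are removed from $J$. Remove also the inputs deleted in Proposition 3.3. This gives a partition $[n]=I\cup J'\cup R$ with the following properties:

- $I$ is a disjoint union of $K$ faces $S_j$ of the inputs in $I\cup J'$;
- the inputs in $I$ lie in $H_\gamma$, and those in $J'$ lie outside it;
- restriction maps $V$ onto $\mathbb R^{J'}$;
- $|R|\le9\eta n$.

In particular, $V+\mathbb R^{I\cup R}=\mathbb R^n$. It remains to show that $\mathbb R^{I\cup R}$ is reachable. At the cost of one constant neuron, we may assume that the trainable neurons have $\sigma(-\infty)=0$.

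**The Exceptional Inputs.** We use the slab idea of [5, 6]. Let $|S|\le d$. By (B.8), some affine function $h$ vanishes on $S$ and at no other input. Any values on $S$ can also be interpolated by an affine function $\lambda$ that depends linearly on them.

Since $\sigma$ is not affine, some second difference
$$\varphi(y)=\sigma(y+c)-2\sigma(y)+\sigma(y-c)$$
is not identically zero. It tends to zero at $\pm\infty$ and is piecewise analytic, so it is strictly monotone near some point $y_0$. As $\Lambda\to\infty$, the six-neuron network
$$\varphi\big(\Lambda h(x)+y_0+\lambda(x)\big)-\varphi\big(\Lambda h(x)+y_0\big)$$
tends to zero at the inputs outside $S$, uniformly over bounded $\lambda$. On $S$ it takes any prescribed small values, with $\lambda$ depending continuously on them.

Thus $\mathbb R^S$ is $6$-reachable, and $\mathbb R^R$ is $6\lceil|R|/d\rceil$-reachable.

**The Faces.** Let $h_j$ be the affine function that defines the face $S_j$. Choose $y_1$ near which $\sigma$ is strictly monotone. For small $u\in\mathbb R^{I\cup R}$, choose affine functions $\lambda_j$, continuous in $u$, such that
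$$\sigma\big(y_1+\lambda_j(x_i)\big)=\sigma(y_1)+u_i,\qquad i\in S_j.$$
As $\Lambda\to\infty$, the $K$-neuron network
$$\sum_{j=1}^K\sigma\big(\Lambda h_j(x)+y_1+\lambda_j(x)\big)$$
tends to $\sigma(y_1)+u_i$ on $I$ and to zero on $J'$, uniformly in $u$.

By Assumption 3.1, either $\sigma(y)$ or $\sigma(y+1)-\sigma(y)$ tends to zero at $-\infty$ and to a nonzero constant at $+\infty$. Almost surely no input lies on the boundary of $H_\gamma$. Two neurons therefore approximate $\sigma(y_1)\mathbf 1_{H_\gamma}$ on the inputs to any accuracy. Subtracting them leaves a network that is arbitrarily close to $u$ on $I\cup J'$.

Once $\Lambda$ is fixed, its values on $R$ are bounded and continuous in $u$. They can be corrected because $\mathbb R^R$ is reachable.

**Neuron Count.** The space $\mathbb R^{I\cup R}$ is reachable with at most
$$K+6\lceil9\eta n/d\rceil+3\le(1-\psi+C\eta)\frac nd$$
neurons, where $C$ is an absolute constant. By hypothesis, $m_{\rm free}\ge(1-\psi+\varepsilon-o(1))n/d$. Choose $\eta<\varepsilon/(2C)$ and apply Lemma 2.2. ∎

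## C Proofs of Main Results in Section 4

**Outline.** Subsection C.1 constructs a cluster of powers that sums to zero and loses few parameters, and then combines many such clusters. Subsection C.2 derives the theorems.

### C.1 Cancelling Clusters

**Lemma C.1 (An Efficient Cluster).** *In the setting of Proposition 4.1, some subspace $T\subset\mathcal S_\ell(D)$ is $q^p$-reachable and satisfies*
$$(q-2)^p(D-pq)\le\dim T\le q^pD.$$

*Proof.* Select $p$ disjoint blocks of $q-2$ variables. In block $b$, let $a^b_1,\dots,a^b_{q-2}$ be these variables, and set
$$a^b_{q-1}=-\sum_{i\le q-2}a^b_i,\qquad a^b_q=0.$$
Put $c_1=\dots=c_{q-1}=1$ and $c_q=1-q$. Then
$$\sum_ic_i=0,\qquad\sum_ic_ia_i^b=0.\tag{C.1}$$
For $\mathbf i\in[q]^p$, define the linear form $u_{\mathbf i}=a^1_{i_1}+\dots+a^p_{i_p}$ and the nonzero coefficient $c_{\mathbf i}=c_{i_1}\cdots c_{i_p}$. The multinomial theorem gives
$$\sum_{\mathbf i}c_{\mathbf i}u_{\mathbf i}^\ell=\sum_{\alpha_1+\dots+\alpha_p=\ell}\binom\ell\alpha\prod_{b=1}^p\Big(\sum_ic_i(a_i^b)^{\alpha_b}\Big)=0.$$
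Each product vanishes by (C.1), because $\ell<2p$ forces some $\alpha_b\le1$. This is where $\ell\ge3$ is used.

For linear forms $v_{\mathbf i}$ in a bounded set, it follows that
$$\frac1h\sum_{\mathbf i}c_{\mathbf i}(u_{\mathbf i}+hv_{\mathbf i})^\ell=\ell\sum_{\mathbf i}c_{\mathbf i}u_{\mathbf i}^{p}v_{\mathbf i}+O(h).$$
Hence $T=\sum_{\mathbf i}u_{\mathbf i}^p\,\mathcal S_1(D)$ is $q^p$-reachable, and $\dim T\le q^pD$.

For the lower bound, take $\mathbf i\in[q-2]^p$ and a variable $\xi_j$ outside the blocks. Among the forms $u_{\mathbf i}^p\xi_j$ so obtained, each is the only one that contains the monomial $a^1_{i_1}\cdots a^p_{i_p}\xi_j$. These forms are therefore linearly independent. ∎

Invertible matrices act on $\mathcal S_\ell(D)$ by substitution. This action is irreducible, and it preserves reachability because it maps powers to powers. The next argument follows [14].

**Lemma C.2 (Generic Translates).** *Let $T\subset\mathcal S_\ell(D)$ have dimension $w\ge1$. Let $T_1,T_2,\dots$ be its images under independent standard Gaussian matrices, and put $U_i=T_1+\dots+T_i$. For each $L$, almost surely either $U_L=\mathcal S_\ell(D)$ or $\dim U_L\ge Lw-w^2$.*

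*Proof.* A matrix with polynomial entries has constant rank almost everywhere. Hence $\delta_i=\dim(T\cap U_i)$ is almost surely constant, and it is nondecreasing in $i$. Multiplying the Gaussian matrices by a fixed invertible matrix preserves null sets. Therefore $\dim(T_{i+1}\cap U_i)=\delta_i$ almost surely, and
$$\dim U_{i+1}=\dim U_i+w-\delta_i.\tag{C.2}$$

Suppose that $0<\delta_i=\delta_{i+1}$. Comparing dimensions gives, almost surely,
$$T\cap(T_1+\dots+T_i)=T\cap(T_1+\dots+T_{i+1})=T\cap(T_2+\dots+T_{i+1}).$$
Repeating this shift yields $T\cap U_i=T\cap(T_{i+1}+\dots+T_{2i})$. The two sides are independent, so both equal a deterministic subspace $Z\ne0$ almost surely.

Thus $Z\subset U_i$ almost surely. By the preservation of null sets, the same holds for every fixed translate of $Z$. By irreducibility, finitely many translates span $\mathcal S_\ell(D)$. Hence $U_i$ is the whole space.

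If $U_L$ is not the whole space, the positive numbers among $\delta_1,\dots,\delta_{L-1}$ are therefore distinct elements of $[w]$. Their sum is at most $w^2$, and (C.2) gives the claim. ∎

**Proof of Proposition 4.1.** Take $T$ from Lemma C.1, and put $w=\dim T$ and $L=\lceil M/w\rceil+w$. Lemma C.2 gives a space $U_L$ of dimension at least $M$. It is reachable with
$$q^pL\le q^pM/w+q^p(w+1)$$
neurons. The two bounds on $w$ give (4.1). ∎

### C.2 Proofs of the Threshold Theorems

**Proof of Theorem 4.2, item 1.** Identify $\mathcal P_\ell$ with $\mathcal S_\ell(D)$, where $D=d+1$. Apply Proposition 4.1 with $M=N-m_{\rm fix}$ and $q=\lceil D^{1/5}\rceil$.

Since $p\ge2$, we have $2p/5+1\le p-1/5$. Also $N/D\asymp D^p$. The count (4.1) is therefore at most
$$\frac{M+O_\ell(D^{-1/5})N}{D},$$
which is at most $m_{\rm free}$ for a suitable $C_\ell$. Powers of linear forms span $\mathcal S_\ell(D)$, so Lemmas A.1 and 2.2 give $\mathcal F_P=\mathcal P_\ell$. ∎

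**Proof of Theorem 4.2, item 2.** Identify $\mathcal P_\ell$ with $\mathbb R^N$ through an $L_2(d\mu)$-orthonormal basis. Absorb $|\beta_j|$ into $\theta_j$. Then $\mathcal F_P$ is the union of at most $2^N$ images of polynomial maps of degree at most $\ell$ in $m_{\rm eff}$ variables.

Let $Q=\lceil(32e\ell)^{2/\varepsilon}\rceil$. Round each coordinate of a network to the nearest element of $[Q]$, with ties rounded down. The result is determined by $N(Q-1)$ polynomial inequalities. By (F5) and the bound $(eN/m_{\rm eff})^{m_{\rm eff}}\le e^N$, there are at most
$$(8e\ell)^NQ^{m_{\rm eff}}$$
rounded vectors.

Suppose that $y\in[Q]^N$ has squared distance less than $\varepsilon N/8$ from $\mathcal F_P$. Then $y$ differs from some rounded vector in at most $\varepsilon N/2$ coordinates. The number of such $y$ is at most
$$(8e\ell)^NQ^{(1-\varepsilon)N}\cdot2^NQ^{\varepsilon N/2}\le2^{-N}Q^N.$$
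Hence some $y\in[Q]^N$ has squared distance at least $\varepsilon N/8$. Since $\|y\|^2\le NQ^2$, rescaling gives $\mathcal E(P)\ge\varepsilon/(8Q^2)$. ∎

**Proof of Corollary 4.3.** The upper bound is item 1 of Theorem 4.2 with $P=1$. The forms of rank at most $k$ are covered by finitely many polynomial images of $\mathbb R^{kD}$. They can fill $\mathcal S_\ell(D)$ only if $kD\ge\dim\mathcal S_\ell(D)$. ∎

**Proof of Theorem 4.4, item 1.** For each $j$, choose $b_j$ with $\sigma^{(j)}(b_j)\ne0$. Taylor's theorem gives, uniformly on the inputs and over bounded $\omega$,
$$\frac{j!}{\sigma^{(j)}(b_j)h^j}\,\sigma(b_j+h\,\omega\cdot x)=(\omega\cdot x)^j+\pi_{h,\omega}(x)+O(h),$$
where $\pi_{h,\omega}\in\mathcal P_{j-1}$ is continuous in $\omega$.

Suppose that $\mathcal P_{j-1}$, restricted to the inputs, is reachable with $k$ neurons of activation $\sigma$. Suppose also that $U\subset\mathcal S_j(d)$ is reachable with $k'$ powers of degree $j$. Replace each power by one neuron as above, and fix $h$ small. The resulting terms of lower degree are bounded and continuous in the target, so the first $k$ neurons can cancel them. Hence $\mathcal P_{j-1}+U$ is $(k+k')$-reachable on the inputs.

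Constants need one neuron, and $\mathcal S_1(d)$ needs one first power. The space $\mathcal S_2(d)$ is reachable with $2d$ squares, by the identity $4uv=(u+v)^2-(u-v)^2$. Thus $\mathcal P_2$ is $(2d+2)$-reachable.

Let $M=n-m_{\rm fix}$. Add the spaces $\mathcal S_3(d),\mathcal S_4(d),\dots$ in turn until the dimension reaches $M$, taking only the part needed from the last one. The number of degrees used is bounded in terms of $A$. Apply Proposition 4.1 in each degree with a large fixed $q$.

This gives a space of polynomials of dimension at least $M$ that does not depend on the inputs. For large $d$, it is reachable with at most
$$(1+\varepsilon/2)\frac Md+C_{A,\varepsilon}\,d\le\frac{M+\varepsilon n}{d+1}\le m_{\rm free}$$
neurons, because $M\le n$ and $n/d^2\to\infty$.

For almost every input set, evaluation on this space has rank at least $M$, since a suitable minor is a nonzero polynomial in the inputs. Lemma A.1, (F6) and Lemma 2.2 complete the proof. ∎
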